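# CAN THE POISSON CONDITION IN WICKSELL'S CORPUSCLE PROBLEM BE VERIFIED FROM A SECTION THROUGH OCCLUDED SPHERES?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spheres with i.i.d. diameters and stationary Poisson centres in $\mathbb R^{d+1}$ induce a Poisson-grain model in every hyperplane. We ask for the converse: if the union of the overlapping profiles in one hyperplane is a Poisson-grain model, must the centres be Poisson? Call the diameter distribution $F$ exceptional if, for large $r$, $1-F(r)$ is an exponential polynomial in $r^2$. Bounded and Rayleigh diameters are examples. For each exceptional $F$ we construct a motion-invariant, finitely dependent, non-Poisson system each of whose sections has exactly the Poisson law. Now let $d\ge2$, and let $F$ be non-exceptional, with a suitably bounded analytic density whose tail is sub-Gaussian or satisfies a holomorphy condition. Then the answer is yes for all stationary centre processes with finite moments and no two points on a common normal of the hyperplane. Lognormal and exponential diameters are covered. Assuming in addition ergodicity in the normal direction and an exponential moment, we determine exactly when two centre processes produce the same section.

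2020 Mathematics Subject Classification: 60D05, 60G55, 62M30.

Keywords: Poisson-grain model, spherical grains, occlusion, factorial moment measures, characterization of the Poisson process.

## 1. Introduction and Notation

In Wicksell's corpuscle problem a stationary system of solid spheres in $\mathbb R^{d+1}$ is accessible only through its *profiles*, the $d$-dimensional balls in which the spheres meet a hyperplane. The distribution functions (DFs) $F$ and $G$ of the sphere and profile diameters satisfy

$$1-G(t)=\frac1\Delta\int_t^\infty\sqrt{r^2-t^2}\,dF(r),\qquad t\ge0,\tag{1.1}$$

where $\Delta$ is the mean sphere diameter [18]. For the statistical inversion of (1.1) see [4, 7], and for curved spaces see [17].

Equation (1.1) does not depend on the arrangement of the centres. The arrangement matters once the spheres overlap and only the union of the profiles is seen. Heinrich and Werner [8] estimate $F$ in this situation under

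**Condition (Poi).** The centres form a stationary Poisson process, and the diameters are i.i.d. and independent of the centres.

They use this condition only through its consequence that the section is a Poisson-grain model (PGM, or Boolean model), to which methods such as those of [9, 14] apply. An observer can check whether the section is a PGM. Our aim is to decide whether this amounts to checking (Poi).

The answer depends on $F$. If the diameters are bounded or Rayleigh distributed, there are isotropic non-Poisson systems which no single section distinguishes from a Poisson system, even without occlusion. If $d\ge2$ and the diameters are, for instance, lognormal, exponential or Maxwell distributed, then a PGM in one hyperplane forces (Poi), under two mild conditions on the centres. Within a class of analytic diameter laws specified in Section 2 we obtain a necessary and sufficient condition on $F$.

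The closest stereological work known to us is that of Hanisch and Stoyan [6], who relate the pair correlation of the sphere centres to that of the profile centres. It needs the individual profiles, and second-order information does not characterize the Poisson process [1]. Ferrari et al. [3] have recently studied identification of the Poisson process from a one-dimensional projection, which is a different kind of observation. Non-Poisson processes with Poisson counts in all intervals, or in all convex sets, go back to Shepp (see [5]) and Moran [15]. From such examples we borrow the idea of perturbing the Poisson law by a signed measure that the observation does not detect. Our perturbation must also cope with spheres that reach the hyperplane from arbitrarily far away.

We write the points of $\mathbb R^{d+1}$ as $y=(x,z)\in\mathbb R^d\times\mathbb R$, call the $z$-direction vertical, and identify $H_d=\{z=0\}$ with $\mathbb R^d$. Further, $B_d(x,r)$ is a closed ball, $|\cdot|$ is volume, $\sum^{\ne}$ runs over tuples of distinct atoms, and $\Phi(v)=\sum_{y\in\Phi}v(y)$. The $k$-th factorial moment measure of $\Phi$ is $M^{(k)}_\Phi$, and $\Pi_\mu$ is a stationary Poisson process with intensity $\mu$. The positive constant $c$ may change from line to line.

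Section 2 states the results. Section 3 recovers the moment measures of all profiles, hidden ones included, from their union. Section 4 passes from the profiles to the centres. The main theorems are proved in Section 5, and Section 6 contains examples and the cases left open.

## 2. Preliminaries and Main Results

Let $\Phi$ be a stationary point process in $\mathbb R^{d+1}$ with intensity $\mu\in(0,\infty)$. Its atoms $y_i=(x_i,z_i)$ carry i.i.d. positive diameters, independent of $\Phi$, whose DF $F$ has a finite moment of order $d+1$. We work with the squared radii $S_i$ and put $T(s)=\mathsf P(S>s)$. The *profile process* and the observed set are

$$\eta=\sum_{i:\,S_i>z_i^2}\delta_{(x_i,\,S_i-z_i^2)},\qquad \Xi=\bigcup_{(x,t)\in\eta}B_d(x,\sqrt t).$$

Almost surely each bounded set meets only finitely many profiles. A *PGM of $d$-spheres* is the corresponding union for a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity measure $dx\,\Gamma(dt)$, where $\int(1+t^{d/2})\,\Gamma(dt)<\infty$.

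**Definition.** The DF $F$ is *exceptional* if there are $s_0>0$, finitely many polynomials $p_j$, and complex numbers $\alpha_j$ with $\operatorname{Re}\alpha_j>0$ such that

$$T(s)=\sum_jp_j(s)e^{-\alpha_js}\quad\text{for }s\ge s_0.\tag{2.1}$$

The empty sum, which corresponds to bounded diameters, is allowed.

We use two conditions on the centres.

**Condition (M).** $\mathsf E\,\Phi([0,1]^{d+1})^k<\infty$ for all $k\ge1$.

**Condition (V).** Almost surely no two atoms of $\Phi$, counted with multiplicity, lie on the same vertical line.

Condition (V) holds if $\Phi$ is simple and isotropic, or has a second-order product density. Of the following two conditions on $F$, the second is needed only to handle occlusion.

**Condition (T).** One of the following holds.

1. $\mathsf Ee^{bS}<\infty$ for some $b>0$.
2. On some interval $(s_0,\infty)$, $s_0>0$, the variable $S$ has a density $f\not\equiv0$ which extends holomorphically to $\{\operatorname{Re}s>s_0\}$ and satisfies $|f(s)|\le c|s|^{-\kappa}$ there for some $\kappa>2$.

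**Condition (A).** The variable $S$ has a real-analytic density $f$ on $(0,\infty)$, and $\sqrt s f(s)$ is bounded on $(0,1]$. For some $\delta>0$ and $\kappa>(d+3)/2$, $f$ extends holomorphically to $\{\operatorname{Re}s>1,\ |\operatorname{Im}s|<\delta\}$ with $|f(s)|\le c|s|^{-\kappa}$.

**Theorem 2.1.** *Let $d\ge1$, $\mu>0$, and let $F$ be exceptional. There is a non-Poisson, motion-invariant, finitely dependent point process with intensity $\mu$ and bounded product densities of each order whose profile process, in each hyperplane of $\mathbb R^{d+1}$, has the same distribution as that of $\Pi_\mu$.*

This process satisfies (M) and (V). Our principal result is the converse.

**Theorem 2.2.** *Let $F$ be non-exceptional and satisfy* (T), *and let $\Phi$ satisfy* (M).

(a) *If $d\ge1$ and $\eta$ is a Poisson process, then* (Poi) *holds.*

(b) *Let $d\ge2$ and assume also* (A) *and* (V). *If $\Xi$ is distributed as some PGM of $d$-spheres, then* (Poi) *holds.*

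No isotropy, ergodicity or mixing is assumed, and the PGM in (b) is not assumed to be related to $F$. Thus, for $d\ge2$ and under (A), (T), (M) and (V), *a PGM in the section forces* (Poi) *if and only if $F$ is not exceptional.*

The method is not confined to the Poisson case. Let $\bar\Phi$ be the mirror image of $\Phi$ in $H_d$, and let $\Phi^\ast$ be the superposition of $\Phi$ and an independent copy of $\bar\Phi$.

**Theorem 2.3.** *Let $d\ge2$, and let $F$ be non-exceptional and satisfy* (A) *and* (T). *Let $\Phi$ and $\Phi'$, both marked according to $F$, satisfy* (M) *and* (V) *and be ergodic under vertical shifts. Suppose that $\mathsf E\exp\{a\Phi'([0,1]^{d+1})\}<\infty$ for some $a>0$. Then*

$$\Xi\overset d=\Xi'\quad\Longleftrightarrow\quad\Phi^\ast\overset d=(\Phi')^\ast .$$

*If moreover $\bar\Phi\overset d=\Phi$ and $\bar\Phi'\overset d=\Phi'$, then $\Xi\overset d=\Xi'$ implies $\Phi\overset d=\Phi'$.*

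## 3. Moment Measures of the Profiles from Their Union Set

Throughout this section $d\ge2$. A profile process is of *type I* if it comes from a pair $(\Phi,F)$ satisfying (M), (V) and (A). It is of *type II* if it is the Poisson process underlying a PGM of $d$-spheres.

**Theorem 3.1.** *Let $\eta$ be of type I and $\eta'$ of type I or II. If $\Xi\overset d=\Xi'$, then $M^{(k)}_\eta=M^{(k)}_{\eta'}$ for all $k$.*

As in the method of exposed tangent points [8, 14], we start from profiles whose visibility is guaranteed, here those which almost touch an uncovered convex body. Deforming the body will give all derivatives of their joint density with respect to the squared radii. Analytic continuation then reaches the hidden profiles.

By (A), for $r>0$,

$$T(r^2)\le c(1+r)^{2-2\kappa},\qquad rf(r^2)\le c(1+r)^{1-2\kappa}.\tag{3.1}$$

By Cauchy's estimate, for each $s_1>0$ there are $c,\delta>0$ with

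$$|f^{(n)}(s)|\le c\,n!\,\delta^{-n}(1+s)^{-\kappa}\qquad(s\ge s_1,\ n\ge0).\tag{3.2}$$

Since $2\kappa-2>d+1$, Condition (M) and Minkowski's inequality show that $Y=\sum_{y\in\Phi}(1+\|y\|)^{2-2\kappa}$ has finite moments of all orders.

Let $\mathcal K$ be the class of convex bodies in $\mathbb R^d$ with $C^\infty$ boundary and positive Gauss curvature, see [16]. For $K\in\mathcal K$ or $K=\{o\}$, let $h_K$ be the support function and put

$$r_K(x)=\operatorname{dist}(x,K)^2,\qquad\tau_K(y)=r_K(x)+z^2 .$$

The map $X_K(\theta,s)=\nabla h_K(\theta)+\sqrt s\,\theta$ is a diffeomorphism from $\mathbb S^{d-1}\times(0,\infty)$ onto $K^c$. We denote its inverse by $x\mapsto(\theta_K(x),r_K(x))$ and its Jacobian by $j_K$. Define

$$M_K^{(k)}(A)=\mathsf E\sum^{\ne}_{(x_1,t_1),\dots,(x_k,t_k)\in\eta}1_A\big((x_i,t_i)_{i\le k}\big)\,1\{\text{no further profile meets }K\}.$$

For $\phi\in\mathcal D_K^k:=C_c^\infty((K^c)^k)$, take the image of the measure $\phi(x_1,\dots,x_k)M_K^{(k)}$ under $u_i=t_i-r_K(x_i)$, $i\le k$. On the product of half-lines

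$$U_\phi=\{u\in\mathbb R^k:\ u_i>-r_K(x_i)\text{ for all }i\text{ and all }(x_1,\dots,x_k)\in\operatorname{supp}\phi\},$$

which contains $0$, this image has a smooth density $J(\phi,K;u)$. Indeed, for type I, conditioning on $\Phi$ gives

$$J(\phi,K;u)=\mathsf E\sum^{\ne}_{y_1,\dots,y_k\in\Phi}\phi(x_1,\dots,x_k)\prod_{i=1}^kf(\tau_K(y_i)+u_i)\prod_{y\in\Phi\setminus\{y_1,\dots,y_k\}}\big(1-T(\tau_K(y))\big).\tag{3.3}$$

By (3.2), locally uniformly in $u\in U_\phi$ and for all multi-indices $n$,

$$|\partial_u^nJ(\phi,K;u)|\le c\,n!\,\delta^{-|n|}\|\phi\|_\infty,\tag{3.4}$$

where $c$ and $\delta$ depend on $\phi$ only through a compact set containing its support. In particular $J$ is real-analytic in $u$.

For type II, the multivariate Mecke formula [11] gives

$$J(\phi,K;u)=Q(K)\int\tilde\phi_K(t-u)\,\Gamma^{\otimes k}(dt),\qquad Q(K)=\exp\Big\{-\int|\{r_K\le t\}|\,\Gamma(dt)\Big\}.\tag{3.5}$$

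Here

$$\tilde\phi_K(s)=\int_{(\mathbb S^{d-1})^k}\phi\big(X_K(\theta_1,s_1),\dots,X_K(\theta_k,s_k)\big)\prod_{i}j_K(\theta_i,s_i)\,d\theta\tag{3.6}$$

is the density of the image of $\phi\,dx$ under $s_i=r_K(x_i)$. It belongs to $C_c^\infty((0,\infty)^k)$ and is extended by zero.

Put $J_n(\phi,K)=\partial^n_uJ(\phi,K;0)$. By dominated convergence, for both types $J_n(\phi,K)$ is continuous under small translations of $K$, and also as $K=B_d(o,\varepsilon)$ shrinks to $\{o\}$. Let $\Omega_K^k\subset(K^c)^k$ be the open set on which $\theta_K(x_1),\dots,\theta_K(x_k)$ are pairwise distinct.

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, $J_0(\phi,K)=J_0'(\phi,K)$ for $K\in\mathcal K$ and $\phi\in C_c^\infty(\Omega_K^k)$.*

**Proof of Lemma 3.1.** Call a profile *exposed* if one of its boundary points lies in no other profile. The profiles are locally finite and have distinct centres. As $d\ge2$, two different spherical surfaces meet in a set which is nowhere dense in each. Hence a ball is an exposed profile if and only if $\partial\Xi$ contains a non-empty relatively open part of its boundary. So the exposed profiles are a function of $\Xi$.

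Averaging $J$ over $(-\varepsilon,0)^k$ yields

$$J_0(\phi,K)=\lim_{\varepsilon\downarrow0}\varepsilon^{-k}\,\mathsf E\Big[1\{\Xi\cap K=\emptyset\}\sum^{\ne}\phi(x_1,\dots,x_k)\prod_i1\{-\varepsilon<t_i-r_K(x_i)<0\}\Big].$$

It suffices to show that tuples with a non-exposed member do not contribute to the limit.

Let $p_i$ be the point of $K$ nearest to $x_i$, and let $q_i$ be the boundary point of the $i$-th profile on the segment $[x_i,p_i]$. Then $\|q_i-p_i\|<\sqrt\varepsilon$. On $\operatorname{supp}\phi$ the $p_i$ are distinct. By compactness, $\|p_i-x_j\|-\sqrt{r_K(x_j)}$ has a positive lower bound for $j\ne i$. For small $\varepsilon$, therefore, no other member of the tuple covers $q_i$.

If the $i$-th profile is not exposed, some further profile must thus meet $K^\varepsilon=\{r_K\le\varepsilon\}$ without meeting $K$. For type I, by (3.1) and (3.2), such tuples contribute at most

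$$c\,\mathsf E\Big[Y^k\sum_{y\in\Phi}\big(T(\tau_{K^\varepsilon}(y))-T(\tau_K(y))\big)\Big]\le c\sqrt\varepsilon\,\mathsf EY^{k+1}.$$

For type II they contribute at most $c\,(Q(K)-Q(K^\varepsilon))$. Both bounds tend to zero. ∎

For $K\in\mathcal K$, $\psi\in C^\infty(\mathbb S^{d-1})$ and small $|\varepsilon|$, the function $h_K+\varepsilon\psi$ is the support function of a body $K_\varepsilon\in\mathcal K$. We have $\operatorname{dist}(x,K)=\max_\theta(\langle x,\theta\rangle-h_K(\theta))_+$, with unique maximizer $\theta_K(x)$ if $x\notin K$. Hence distances to $K_\varepsilon$ are $\|\psi\|_\infty$-Lipschitz in $\varepsilon$, and

$$b(x):=\partial_\varepsilon r_{K_\varepsilon}(x)\big|_{\varepsilon=0}=\begin{cases}-2\sqrt{r_K(x)}\,\psi(\theta_K(x)),&x\notin K,\\0,&x\in K.\end{cases}$$

Write $b_i(x_1,\dots,x_k)=b(x_i)$, let $e_i$ be the $i$-th unit multi-index, and choose $\chi_m\in\mathcal D_K^1$ with $0\le\chi_m\uparrow1_{K^c}$.

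**Lemma 3.2.** *For both types, all $\phi\in\mathcal D_K^k$ and all $n\in\mathbb N_0^k$,*

$$\partial_\varepsilon J_n(\phi,K_\varepsilon)\big|_{\varepsilon=0}=\sum_{i=1}^kJ_{n+e_i}(\phi b_i,K)+\lim_{m\to\infty}J_{(n,0)}(\phi\otimes b\chi_m,K).\tag{3.7}$$

**Proof of Lemma 3.2.** Consider type I. By (3.1), the function $\varepsilon\mapsto1-T(\tau_{K_\varepsilon}(y))$ has Lipschitz constant at most $c(1+\|y\|)^{1-2\kappa}$. Almost surely all atoms have $z\ne0$, and then its derivative at $0$ is $f(\tau_K(y))b(x)$.

The infinite product in (3.3) is therefore $cY$-Lipschitz and, by telescoping, may be differentiated factor by factor. The difference quotients of the whole sum defining $J_n$ are bounded by $c(Y^k+Y^{k+1})$, so we may differentiate under the expectation. The factors $f^{(n_i)}(\tau_{K_\varepsilon}(y_i))$ produce the sum in (3.7). The infinite product produces a sum over one more atom with weight $f(\tau_K(y))b(x)$. By dominated convergence, this is the last term in (3.7).

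Consider type II. By (3.6), $\tilde\phi_{K_\varepsilon}(s)$ is smooth in $(\varepsilon,s)$, with $s$-support in a fixed compact set. Differentiating the identity

$$\int g(s)\tilde\phi_{K_\varepsilon}(s)\,ds=\int\phi(x_1,\dots,x_k)\,g\big(r_{K_\varepsilon}(x_1),\dots,r_{K_\varepsilon}(x_k)\big)\,dx$$

for smooth $g$ gives $\partial_\varepsilon\tilde\phi_{K_\varepsilon}|_{\varepsilon=0}=-\sum_i\partial_{s_i}\widetilde{(\phi b_i)}_K$. Inserted in (3.5), this yields the sum in (3.7).

The boundary of $\{r_K\le t\}$ has surface element $2\sqrt t\,j_K(\theta,t)\,d\theta$. The first variation of volume is thus

$$\partial_\varepsilon|\{r_{K_\varepsilon}\le t\}|\,\big|_{\varepsilon=0}=-\int b(X_K(\theta,t))\,j_K(\theta,t)\,d\theta .$$

Both the difference quotients and the integral of $|b|j_K$ are bounded by $c(1+t^{(d-1)/2})$. Differentiating $Q(K_\varepsilon)$ therefore gives the last term in (3.7). ∎

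**Proof of Theorem 3.1.** Put $D_n=J_n-J_n'$.

*Step 1. Fix $k$ and $n$. If $D_n(\phi,K)=0$ for all $K\in\mathcal K$ and $\phi\in C_c^\infty(\Omega_K^k)$, then the same holds for all $\phi\in\mathcal D_K^k$.*

Multiply $\phi$ by $\xi_m(\theta_K(x_1),\dots,\theta_K(x_k))$, where the smooth functions $\xi_m\ge0$ have compact support in the set of pairwise distinct directions and increase to its indicator. For type II the resulting values of $J_n$ converge to $J_n(\phi,K)$ by (3.6), since coinciding directions form a null set. For type I they converge by (3.3), provided that almost surely no two atoms have the same value of $\theta_K$.

This proviso holds for $K+v$ for almost every $v\in\mathbb R^d$. Indeed, if $x\ne x'$ and $\theta_{K+v}(x)=\theta_{K+v}(x')$, then this direction is $\pm(x-x')/\|x-x'\|$, which confines $v$ to two lines. Now use (V), $d\ge2$ and Fubini's theorem. Continuity in $v$ completes Step 1.

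*Step 2. All $D_n(\phi,K)$ vanish.*

We use induction on $|n|$, simultaneously for all $k$, $K\in\mathcal K$ and $\phi\in\mathcal D^k_K$. Lemma 3.1 and Step 1 give the case $|n|=0$. Suppose that the claim holds at order $|n|$. Since $(n,0)$ has the same order as $n$, Lemma 3.2 gives

$$\sum_{j=1}^kD_{n+e_j}(\phi b_j,K)=0\quad\text{for every }\psi .$$

Fix $i$ and a point $(x_1^0,\dots,x_k^0)\in\Omega_K^k$. Choose $\psi=1$ near $\theta_K(x_i^0)$ and $\psi=0$ near the other directions $\theta_K(x_j^0)$. Near the chosen point, $b_j=0$ for $j\ne i$, while $b_i$ is smooth and has no zeros. Hence $D_{n+e_i}(\cdot,K)$ vanishes on all test functions supported there. A partition of unity and Step 1 complete the induction. By continuity, the conclusion extends to $K=\{o\}$.

*Step 3. Analytic continuation.*

Let $K=\{o\}$, and suppose first that $\eta'$ is of type II. Every smooth $g$ supported in a fixed compact interval of $(0,\infty)$ equals $\tilde\phi_K$ for a radial $\phi\in\mathcal D_K^1$ with $\|\phi\|_\infty\le c\|g\|_\infty$. Step 2, (3.4) and (3.5) give

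$$\Big|\int g^{(n)}\,d\Gamma\Big|\le c\,n!\,\delta^{-n}\|g\|_\infty\qquad(n\ge0).$$

Thus $\Gamma$ has a real-analytic density $\gamma$, and $J'(\phi,K;u)=Q(K)\int\phi\prod_i\gamma(\|x_i\|^2+u_i)\,dx$.

For either type, then, $J$ and $J'$ are real-analytic on $U_\phi$, and by Step 2 they coincide there. Taking $\phi$ with small support shows that the measures $M^{(k)}_{\{o\}}$ of $\eta$ and $\eta'$ agree near every point with all $x_i\ne o$ and $t_i>0$. By stationarity neither measure charges $\{x_i=o\}$, so they are equal.

Finally, let $C$ be the set of profiles containing $o$. Then $\eta(C)<\infty$ almost surely. Listing, for each $k$-tuple, the further profiles which belong to $C$, we obtain

$$M_\eta^{(k)}(A)=\sum_{l\ge0}\frac1{l!}\,M_{\{o\}}^{(k+l)}(A\times C^l).$$

The same formula holds for $\eta'$, which proves the theorem. ∎

## 4. Moment Measures of the Folded Process of Centres

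In this section $d\ge1$. A section cannot tell $z$ from $-z$, so we consider the *folded* process $\Phi^+=\sum_i\delta_{(x_i,|z_i|)}$.

**Theorem 4.1.** *Let $F$ be non-exceptional and satisfy* (T), *and let $\Phi$ and $\Phi'$ satisfy* (M). *If $M_\eta^{(k)}=M_{\eta'}^{(k)}$, then $\Phi^+$ and $(\Phi')^+$ have the same $k$-th factorial moment measure.*

A complex Radon measure is *translation bounded* if its total variation on unit cubes is uniformly bounded. The next lemma adapts the continuation argument familiar from the theory of cyclic vectors of the backward shift [2]. We use two classical results, see [12].

* *Krein's theorem.* An entire function which is a quotient of bounded holomorphic functions in each of two complementary half-planes has exponential type.
* *The Paley–Wiener theorem.* If the Fourier transform of an $L^2$ function extends to an entire function of exponential type, then the function has compact support.

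**Lemma 4.1.** *Let $F$ be non-exceptional and satisfy* (T). *There is a sequence $(\alpha_j)$ with $\operatorname{Re}\alpha_j>0$ and $|\alpha_j|\to\infty$ which has the following property. If $\sigma$ is a translation bounded measure on $[0,\infty)$ with*

$$\int T(a+w)\,\sigma(dw)=0\quad\text{for all }a>0,\tag{4.1}$$

*then $\hat\sigma(\zeta)=\int e^{-\zeta w}\sigma(dw)$ vanishes at every $\alpha_j$.*

**Proof of Lemma 4.1.** If (4.1) forces $\sigma=0$, any sequence will do. We first show that this happens in case 2 of (T). Fix $s_1>s_0$ and put

$$\omega(\alpha)=\frac1{2\pi}\int_{\mathbb R}e^{i\alpha v}f(s_1+iv)\,dv .$$

Since $\kappa>2$, $\omega$ is bounded and Lipschitz. Cauchy's theorem gives $\omega(0)=0$ and $f(s_1+s)=\int_0^\infty e^{-\alpha s}\omega(\alpha)\,d\alpha$ for $s>0$. For $\alpha>0$ we have $|\omega(\alpha)|\le c\min\{1,\alpha\}$ and $\int e^{-\alpha w}|\sigma|(dw)\le c(1+1/\alpha)$. Differentiating (4.1) and applying Fubini's theorem, we get

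$$\int_0^\infty e^{-\alpha s}\omega(\alpha)\hat\sigma(\alpha)\,d\alpha=0\qquad(s>0).$$

Hence $\omega\hat\sigma=0$ on $(0,\infty)$. As $f\not\equiv0$, the holomorphic function $\hat\sigma$ vanishes on an interval, and so $\sigma=0$.

In case 1 we have $T(s)\le ce^{-bs}$, so $\hat T(\zeta)=\int_0^\infty e^{\zeta s}T(s)\,ds$ is holomorphic for $\operatorname{Re}\zeta<b$. Let $\sigma\ne0$ satisfy (4.1). Then

$$\hat T(\zeta)\hat\sigma(\zeta)=\int_0^\infty e^{-\zeta v}\Big(\int_{[v,\infty)}T(w-v)\,\sigma(dw)\Big)dv,\qquad0<\operatorname{Re}\zeta<b.$$

The inner integral is bounded in $v$. Thus $\hat\sigma$ and the right-hand side are holomorphic for $\operatorname{Re}\zeta>0$ and bounded for $\operatorname{Re}\zeta\ge b/2$. Consequently $\hat T$ continues meromorphically to $\mathbb C$. Its poles do not depend on $\sigma$, have real part at least $b$, and are zeros of $\hat\sigma$. If there are infinitely many, they form the required sequence.

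Otherwise, write the sum of the principal parts of $\hat T$ as $\hat T_0$, where $T_0$ is an exponential polynomial as in (2.1). The entire function $\hat T-\hat T_0$ is bounded for $\operatorname{Re}\zeta\le b/2$ and is a quotient of bounded holomorphic functions for $\operatorname{Re}\zeta>b/2$. By the two quoted theorems, $T-T_0$ vanishes for large $s$. Then $F$ is exceptional, a contradiction. ∎

The equations $\hat\sigma(\alpha_j)=0$ need not imply $\sigma=0$. Stationarity in the unobserved direction supplies the missing information.

**Lemma 4.2.** *Let $\operatorname{Re}\alpha_j>0$ and $|\alpha_j|\to\infty$. Let $\nu$ be a translation bounded measure on $\mathbb R^k$ which is invariant under all shifts along $(1,\dots,1)$. Suppose that*

$$\int\exp\Big\{-\sum_{i=1}^k\beta_iz_i^2\Big\}\,\nu(dz)=0\tag{4.2}$$

*whenever all $\beta_i$ belong to $\{\alpha_j:j\ge1\}$. Then the image of $\nu$ under $z\mapsto(|z_1|,\dots,|z_k|)$ is zero.*

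**Proof of Lemma 4.2.** In the coordinates $z_1$ and $v_i=z_i-z_1$, $i\ge2$, we have $\nu=dz_1\otimes\nu_0(dv)$ with $\nu_0$ translation bounded (a constant if $k=1$). Fix $\beta_2,\dots,\beta_k$ with positive real parts such that (4.2) holds for all $\beta_1\in\{\alpha_j\}$. The function

$$m(\zeta)=\int\exp\Big\{-\sum_{i\ge2}\beta_i(\zeta+v_i)^2\Big\}\,\nu_0(dv)$$

is entire and satisfies $|m(\zeta)|\le c\exp\{c_1(\operatorname{Im}\zeta)^2\}$ for some $c_1>0$. Hence $g(\rho)=\int_{\mathbb R}e^{-w^2}m(\rho w)\,dw$ is holomorphic in the strip $|\operatorname{Im}\rho|<c_1^{-1/2}$. The identity

$$\rho\,g(\rho)=\int_{\mathbb R}e^{-z^2/\rho^2}m(z)\,dz$$

holds for $\rho>0$, and by continuation for all $\rho$ in the strip with $|\arg\rho|<\pi/4$. So $g(\alpha_j^{-1/2})=0$ for large $j$. These zeros accumulate at $0$, an interior point of the strip. Therefore $g\equiv0$, and (4.2) holds for every $\beta_1>0$.

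Treating the coordinates one after another gives (4.2) on $(0,\infty)^k$. The uniqueness theorem for Laplace transforms finishes the proof. ∎

**Proof of Theorem 4.1.** For $\phi\in C_c(\mathbb R^{dk})$, let $\nu$ be the image of $\phi(x_1,\dots,x_k)(M_\Phi^{(k)}-M_{\Phi'}^{(k)})$ under projection to $(z_1,\dots,z_k)$. By stationarity, (M) and Hölder's inequality, $\nu$ is translation bounded and invariant along $(1,\dots,1)$. Integrating $\phi\prod_i1\{t_i>a_i\}$ against $M_\eta^{(k)}-M_{\eta'}^{(k)}$ gives

$$\int\prod_{i=1}^kT(a_i+z_i^2)\,\nu(dz)=0\qquad(a_1,\dots,a_k>0).$$

The functions $T(a+z^2)$ and $|e^{-\alpha_jz^2}|$ are integrable and decreasing in $|z|$. Integrating out all coordinates but $z_i$ against such factors thus leaves a translation bounded measure in $w=z_i^2$. By Lemma 4.1 we may replace the factors $T(a_i+z_i^2)$, one at a time, by $e^{-\beta_iz_i^2}$ with arbitrary $\beta_i\in\{\alpha_j\}$. Lemma 4.2 now applies, and $\phi$ was arbitrary. ∎

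## 5. Proofs of the Main Theorems

**Proof of Theorem 2.1.** Let $H=\{\ell=0\}$ be a hyperplane, where $\ell(y)=\langle y,u\rangle-a$ and $\|u\|=1$, and let $\pi$ be the orthogonal projection onto $H$. Let $\varphi:H\times(0,\infty)\to[0,1]$ be measurable and vanish when its first argument lies outside a bounded set. The profile process $\eta_H$ in $H$ satisfies

$$\mathsf E\prod_{\eta_H}(1-\varphi)=\mathsf E\prod_{y\in\Phi}h(y),\qquad h(y)=1-\mathsf E\big[\varphi(\pi y,S-\ell(y)^2)\,1\{S>\ell(y)^2\}\big].$$

Let $\mathcal H$ be the class of all these functions $h$, for all $H$ and $\varphi$. It contains $1$ and is invariant under isometries, and $1-h$ is integrable for $h\in\mathcal H$. We need a non-Poisson process whose generating functional agrees with that of $\Pi_\mu$ on $\mathcal H$.

*Step 1. A polynomial which vanishes on $\mathcal H$.*

By (2.1), on $(s_0,\infty)$ the function $f=-T'$ satisfies $q(d/ds)f=0$ for some real polynomial $q$ of degree $m\ge1$ with $q(0)=0$. Where $\ell^2>s_0$ we have

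$$h(y)=1-\int_0^\infty\varphi(\pi y,t)f(t+\ell(y)^2)\,dt.$$

In this region, on every line with direction $u$, the function $h$ is therefore annihilated by $\ell^{2m}q\big((2\ell)^{-1}\partial_u\big)$.

This operator and its formal adjoint are non-zero elements of the space $\mathcal V$ of differential operators of order at most $m$ with real polynomial coefficients of degree at most $2m$. The space $\mathcal V$ is finite-dimensional and does not depend on $H$. Let $L_1,\dots,L_N$ be a basis. Integration by parts along the lines shows that for each $h\in\mathcal H$ there is $L\in\mathcal V\setminus\{0\}$ with

$$\int h\,L\psi\,dy=0\quad\text{for all }\psi\in C_c^\infty(\{\ell^2>s_0\}).\tag{5.1}$$

Place disjoint open unit balls $O_0,\dots,O_{d+1}$ at the vertices of a regular simplex. Take the simplex so large that every hyperplane has distance greater than $\sqrt{s_0}$ from at least one of the balls.

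For any non-empty open set $O$, the vectors $(L_1\psi(y),\dots,L_N\psi(y))$ with $\psi\in C_c^\infty(O)$ and $y\in O$ span $\mathbb R^N$, because no non-zero element of $\mathcal V$ vanishes on $O$. We can thus choose $\psi_{j1},\dots,\psi_{jN}\in C_c^\infty(O_j)$ with disjoint supports, and points $y_{ji}$, such that $\det\big(L_l\psi_{ji}(y_{ji})\big)_{i,l}\ne0$. Put

$$\Theta(h)=\prod_{j=0}^{d+1}\det\Big(\int h\,L_l\psi_{ji}\,dy\Big)_{i,l=1}^N .$$

For $h\in\mathcal H$, (5.1) shows that one of these matrices has linearly dependent columns. So $\Theta=0$ on $\mathcal H$.

On the other hand, $\Theta$ does not vanish on a sum of sufficiently narrow bumps at the points $y_{ji}$. Since $\Theta$ is homogeneous and involves only a bounded region, there is a continuous $h_0$ with values in $[0,1]$ such that $1-h_0$ has compact support and $\Theta(h_0)\ne0$.

*Step 2. A finite process.*

Let $U=B_{d+1}(o,R)$ contain all $O_j$, and put $k=2(d+2)N$. Expanding the determinants gives

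$$\Theta(h)^2=\int_{U^k}p(y_1,\dots,y_k)\prod_{i=1}^kh(y_i)\,dy$$

with a bounded symmetric kernel $p$. The Poisson process with intensity $\mu$ on $U$ has Janossy densities $e^{-\mu|U|}\mu^n$. Add $\varepsilon k!\,p$ to the $k$-th one, where $\varepsilon>0$ and $\varepsilon k!\|p\|_\infty\le e^{-\mu|U|}\mu^k$. As $\Theta(1)=0$, this defines a point process $Z$ on $U$ with

$$\mathsf E\prod_{y\in Z}h(y)=\exp\Big\{-\mu\int_U(1-h)\Big\}+\varepsilon\,\Theta(h)^2.$$

Its law has density at most $2$ with respect to the Poisson law. Its intensity is $\mu$, because the derivative of $\Theta^2$ at $h=1$ vanishes.

*Step 3. A motion-invariant process.*

Take a Matérn hard-core process with hard-core distance $3R$, and attach independent uniformly distributed orthogonal maps to its points. This gives isometries $g_i$ for which the balls $g_iU$ are disjoint. Let $\Phi$ consist of the processes $g_iZ_i$, with independent copies $Z_i$ of $Z$, together with an independent $\Pi_\mu$ restricted to the complement of $\bigcup_ig_iU$.

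Then $\Phi$ is motion-invariant and finitely dependent. It has intensity $\mu$, and its $n$-th product density is at most $(2\mu)^n$. If $0\le h\le1$ and $1-h$ is integrable, conditioning on the $g_i$ gives

$$\mathsf E\prod_{y\in\Phi}h(y)=e^{-\mu\int(1-h)}\;\mathsf E\prod_i\Big(1+\varepsilon\,e^{\mu\int_{g_iU}(1-h)}\,\Theta(h\circ g_i)^2\Big).$$

The last expectation equals $1$ for $h\in\mathcal H$. It exceeds $1$ for $h=h_0$, because $\Theta(h_0\circ g)\ne0$ for $g$ near the identity. Hence every section has the Poisson law, although $\Phi$ is not Poisson. ∎

It remains to undo the folding. For continuous $v\ge0$ with compact support, write $\mathcal L_\Phi(v)=\mathsf Ee^{-\Phi(v)}$ and $\bar v(x,z)=v(x,-z)$. Let $P_\omega$ be the ergodic components of the law of $\Phi$ under vertical shifts [10], and let $\mathcal L_\omega$ be their Laplace functionals.

**Lemma 5.1.** *The law of $\Phi^+$ determines $\mathsf E[\mathcal L_\omega(v)\mathcal L_\omega(\bar v)]$ for every $v$.*

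**Proof of Lemma 5.1.** Put $v_a(x,z)=v(x,z-a)$. The function $v_a+\overline{v_a}$ is even in $z$, so $\Phi(v_a+\overline{v_a})$ is a function of $\Phi^+$. By stationarity,

$$\mathcal L_\Phi(v_a+\overline{v_a})=\mathsf E\big[e^{-\Phi(v_{2a})}e^{-\Phi(\bar v)}\big].$$

By the ergodic theorem, the average of the right-hand side over $a\in[0,n]$ tends to $\mathsf E[\mathcal L_\omega(v)\mathcal L_\omega(\bar v)]$ as $n\to\infty$. ∎

**Proof of Theorem 2.2.** In both cases the factorial moment measures of $\eta$ are the powers of its intensity measure; in case (b) this follows from Theorem 3.1. The intensity measure depends only on $\mu$ and $F$. Hence $\eta$ has the same moment measures as the profile process of $\Pi_\mu$.

By Theorem 4.1, $\Phi(v)$ and $\Pi_\mu(v)$ have the same moments whenever $v=\bar v$. Since $\Pi_\mu(v)$ has exponential moments, they have the same law. Thus $\Phi^+\overset d=\Pi_\mu^+$, and Lemma 5.1 gives

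$$\mathsf E[\mathcal L_\omega(v)\mathcal L_\omega(\bar v)]=\mathcal L_{\Pi_{2\mu}}(v).$$

In other words, the law of $\Pi_{2\mu}$ is a mixture of the convolutions $P_\omega*\bar P_\omega$, each of which is invariant under vertical shifts. The law of $\Pi_{2\mu}$ is ergodic under these shifts, and an ergodic law is not a non-trivial mixture of invariant laws. Hence $P_\omega*\bar P_\omega$ is the law of $\Pi_{2\mu}$ for almost every $\omega$.

Fix such an $\omega$. The intensity measure of $P_\omega$ is invariant under vertical shifts, hence under reflection in $H_d$, and so it equals $\mu|\cdot|$. Raikov's theorem [13] states that two independent $\mathbb N_0$-valued variables with a Poisson sum are themselves Poisson, possibly with mean zero. Under $P_\omega$, therefore, the number of points in each bounded Borel set $A$ is Poisson with mean $\mu|A|$. By Rényi's theorem [11], this property characterizes $\Pi_\mu$. Hence $\Phi\overset d=\Pi_\mu$. ∎

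**Proof of Theorem 2.3.** Let $\Xi\overset d=\Xi'$. By Theorems 3.1 and 4.1, $\Phi(v)$ and $\Phi'(v)$ have the same moments whenever $v=\bar v$. By Hölder's inequality $\Phi'(v)$ has an exponential moment, so $\Phi^+\overset d=(\Phi')^+$. Lemma 5.1 and ergodicity give

$$\mathcal L_\Phi(v)\mathcal L_\Phi(\bar v)=\mathcal L_{\Phi'}(v)\mathcal L_{\Phi'}(\bar v)\quad\text{for all }v,\tag{5.2}$$

which says that $\Phi^\ast\overset d=(\Phi')^\ast$.

Conversely, taking square roots in (5.2) for $v=\bar v$ gives $\Phi^+\overset d=(\Phi')^+$, and hence $\Xi\overset d=\Xi'$. If both laws are reflection invariant, we may take square roots for every $v$ and obtain $\Phi\overset d=\Phi'$. ∎

## 6. Examples and Concluding Remarks

**Corollary 6.1.** *Let $d\ge2$, and consider centre processes satisfying* (M) *and* (V). *For lognormal diameters, a PGM of $d$-spheres in the section forces* (Poi). *For diameters with density proportional to*

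$$r^{m-1}\exp\{-(r/a)^p\},\qquad m\ge1,\quad a,p>0,$$

*it forces* (Poi) *unless $p=2$ and $m$ is an even integer, in which case it does not.*

**Proof of Corollary 6.1.** In the second family $f(s)=c_1s^{m/2-1}\exp\{-c_2s^{p/2}\}$. Condition (A) holds because $m\ge1$ and $\arg s\to0$ along a horizontal half-strip. For $p\ge2$ we are in case 1 of (T). For $p<2$ we are in case 2, since $\operatorname{Re}s^{p/2}\ge\cos(p\pi/4)|s|^{p/2}$ in the right half-plane.

By analyticity, $F$ is exceptional exactly when $f$ is an exponential polynomial on all of $(0,\infty)$. Then $f$ is entire of exponential type, which requires $p=2$ and $m/2\in\mathbb N$. These conditions are clearly also sufficient.

In the lognormal case $f(s)=c_1s^{-1}\exp\{-c_2(\log s-c_3)^2\}$ satisfies (A) and case 2 of (T), and it is not entire. Now apply Theorems 2.1 and 2.2. ∎

In particular, for $\chi$-distributed diameters the answer is positive for an odd number of degrees of freedom and negative for an even number.

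The two simulated examples in [8] have uniform and Rayleigh diameters, and the main theorem there assumes bounded diameters. All these laws are exceptional. For them, any test of (Poi) based on one section, however large, rejects the process of Theorem 2.1 with the same probability as it rejects $\Pi_\mu$. The estimator of [8] is unaffected, since it has the same distribution under both processes.

Condition (V) cannot be omitted from Theorem 2.2(b). Superpose a Poisson process and its own translate by a vertical vector. Each pair of centres produces concentric profiles, of which only the larger one matters, so $\Xi$ is a PGM.

Condition (T) cannot be omitted either. Let $f(s)=c(\sin\sqrt s/\sqrt s)^{2m}$ with an integer $m>(d+3)/2$. This law satisfies (A) and is not exceptional. For each $t>0$, the function $z\mapsto f(t+z^2)$ is integrable and entire of exponential type $2m$, so its Fourier transform vanishes at $3m$. Consider the Cox process with intensity $\mu(1+\cos(3mz+\vartheta))$, where $\vartheta$ is uniform on $[0,2\pi]$. It is stationary, satisfies (M) and (V), and has the same profile process in $H_d$, in distribution, as $\Pi_\mu$.

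Our results do not classify the heavy-tailed laws outside (T). With occlusion, they also leave open the non-exceptional laws when $d=1$ or when (A) fails. Finally, the positive results rest on analytic continuation and give no rates. It remains to find out how large a sampling window must be to detect a given departure from (Poi).
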